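\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\op}{\mathrm{op}}
\newcommand{\risk}{\mathcal R}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Var}{Var}

\title{Recurrence Breaks Width-Robust Learnability\\ in Mean-Field Bayesian Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
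Vaintrob and H\"anni showed that a mean-field Bayesian network of fixed depth learns the same
targets at infinite width as at polynomial width, and suggested reading this as a statement about
polynomial-size circuits. We test that reading on the standard recurrent network, which reuses one
layer for as many steps as a general circuit needs.

Our main result is an unconditional exponential separation between polynomial and infinite width.
Among tasks consisting of a context followed by a balanced query, the polynomial-width posterior
learns exactly those approximable by polynomial-size circuits. The infinite-width posterior learns
none of them, at any temperature. The damage grows steadily with the width $N$: on sequences of
length $T$ over a large alphabet of size $q$, even the parity of the last token needs a number of
samples nearly linear in $N$, rising to $q^{\Theta(T)}$ at infinite width. If the recurrent state is
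instead passed through sampled bits, robustness returns, and the circuit characterization holds at
every width from polynomial to infinite.

The cause is an \emph{entropy ceiling}. The random part of the recurrent matrix already identifies
every training sequence, and a rank-one perturbation amplifies this weak signal into a lookup table.
Exponentially many labels can therefore be memorized for a constant number of nats per neuron, and
the posterior never adopts a rule that costs more.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A Bayesian learner finds the rule behind its data when the prior gives that rule more mass than the
other ways of fitting the sample. For a neural network at the mean-field scaling, both masses are
exponentially small in the width $N$. At large width the posterior is therefore decided by a
comparison of two exponents, the cost of the rule and the cost of memorization.

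Vaintrob and H\"anni \cite{vh} call the first exponent the \emph{reduced entropy}. At fixed depth
they show that it is polynomial exactly when the target is learnable at infinite width, exactly when
it is learnable at polynomial width, and exactly when it has a small network. This
\emph{width-robustness} is what justifies using the infinite-width equations as a model of finite
networks.

\paragraph{Beyond fixed depth.}
The discussion in \cite{vh} proposes a broader reading, that mean-field learning succeeds exactly on
targets with small circuits, and stops short of stating it as a theorem. A general circuit needs
polynomially many sequential steps. The simplest way to supply them, while keeping a fixed number of
weight matrices, is recurrence. The resulting posterior is also studied in its own right: it
underlies the mean-field theory of trained recurrent networks in \cite{bauer}. We ask whether its
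infinite-width limit is width-robust.

\paragraph{Main result: all small circuits, or nothing.}
Consider inputs made of a context, some irrelevant tokens, and a final query, where for each context
half of the queries have each answer. At polynomial width the recurrent posterior learns such a task
if and only if it is approximable by polynomial-size circuits. \emph{At infinite width it learns no
such task}, and the same is true at every superpolynomial width (Theorem~\ref{thm:headline}). The
failure includes tasks that ignore the context, such as reporting the parity of the last token. It
holds at every temperature and every recurrent gain, and it uses no complexity assumption.

The circuit reading does hold for a different kind of recurrence. If each step hands its successor
polynomially many sampled bits, as in a chain of thought, then exactly the tasks with small circuits
are learned, at polynomial and at infinite width alike.

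\paragraph{The price of width.}
The separation is visible well before the limit. For simple targets over a large alphabet, such as
the sum of the tokens modulo $2$, we prove that the number $n$ of samples needed satisfies
\[
  \frac{N^{1-\zeta}}{qT^3}\;\le\;n\;\le\;\mathrm{poly}(q)\,N
  \qquad\text{for }\mathrm{poly}(q)\le N\le q^{\zeta T/12},
\]
where $\zeta>0$ can be taken arbitrarily small once $q$ is large (Theorem~\ref{thm:price}). So the
plain PAC-Bayes bound, which charges for every neuron, has essentially the right dependence on
width. At infinite width the requirement is $q^{\Theta(T)}$, a fixed power of the number of possible
inputs. For functions of the last token, training only the readout of the same network takes a
number of samples independent of $N$ and $T$. Here feature learning makes the wide network
exponentially worse.

\paragraph{Relation to prior work.}
Bauer, Fischer, Helias and Palmigiano \cite{bauer} derive mean-field equations for recurrent
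posteriors at this scaling. With supervision at the last step they find a transition at which an
outlier eigenvalue appears. We determine what one such outlier can store, and what that does to
generalization. Random networks with low-rank structure are studied in \cite{mo}, and reservoirs
with trained feedback in \cite{jaeger,mjs}. Allen-Zhu and Li \cite{al} use the information that a
random recurrent state retains about past tokens to prove learnability in the lazy regime.

Norm-based generalization bounds for recurrent networks are either exponential in $T$ or dependent
on width when the recurrence is expansive \cite{clz}, and VC lower bounds are given in \cite{ks}.
These describe the worst target in a class and leave open whether the posterior learns an easy one.
Polynomial lower bounds for norm-minimizing recurrent networks on a retrieval task appear in
\cite{mswe}. We borrow two ideas from the feedforward literature: a chain of amplifying units makes
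norm-based capacity exponential in depth \cite{nts}, and sample lower bounds follow from showing that
interpolation is cheaper than approximation \cite{parkinson}.

Our positive results use known methods. These are cloning and subsampling \cite{vh}, narrow teachers
\cite{buzaglo}, and total-variation control of noisy recurrences \cite{fa}. The universality of
finite recurrent and chain-of-thought models is also known \cite{ss,joshi}. The new part is the
entropy ceiling and the lower bounds that follow from it.

\paragraph{The engine: amplification.}
In the terminology of \cite{vh}, a mean-field network has \emph{lazy} directions, which stay at the
prior, and \emph{active} directions, which cost entropy. We show that the lazy part contains a
detector for every word of length $k$, with amplitude at least $c^k$. Words of length about
$2\log_qn$ distinguish $n$ training sequences. Hence one linear functional of the state reads off
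the training label early in the sequence, with amplitude $1/\mathrm{poly}(n)$.

At fixed depth, raising that amplitude to order one costs a power of $n$. A recurrent network pays
once for an unstable active direction and lets time do the rest. The cost of memorization is then
a constant (Theorem~\ref{thm:ceiling}). A network of constant cost, however, can barely respond to
its last token, which arrives too late to be amplified (Lemma~\ref{lem:blind}).

\paragraph{Assumptions and scope.}
We use the activation $\tanh$, independent Gaussian weights, uniform inputs, and one label at the end
of each sequence. Every estimate is proved at finite width, so no mean-field ansatz is assumed. The
results concern the Gibbs posterior, the equilibrium law of Langevin training. They do not describe
gradient descent stopped before equilibrium.

\section{Setup}\label{sec:setup}

\subsection{Model and prior}

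Inputs $x=(x_1,\dots,x_T)$ are uniform on $[q]^T$, with $q\ge2$. The width $N$ is even. On $\R^N$ we
use $\ip uv=\frac1N\sum_iu_iv_i$ and its norm $\norm\cdot$. The unnormalized Euclidean or Frobenius
norm is $|\cdot|$. Fix a gain $g>0$. Constants $c,C>0$ depend only on $g$ and may change from line
to line.

The \emph{recurrent network} is
\begin{equation}\label{eq:rnn}
  h_0=0,\qquad h_t=\tanh\big(gGh_{t-1}+U_{x_t}+b\big),\qquad
  f_\theta(x)=\clip\ip\alpha{h_T},\qquad G=W/\sqrt N,
\end{equation}
where $\clip$ truncates to $[-1,1]$. Its parameters $\theta$ are $W\in\R^{N\times N}$, the token
embeddings $U_1,\dots,U_q\in\R^N$, and $b,\alpha\in\R^N$. Under the prior $\pi^0_N$ all entries are
independent standard Gaussians. The factor $1/N$ in the readout is the mean-field scaling.

The \emph{sampled network} with $m$ state bits starts from $z_0=0\in\R^m$ and runs
\begin{equation}\label{eq:sampled}
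  h_t=\tanh\big(Qz_{t-1}/\sqrt m+U_{x_t}+b\big),\qquad
  \E[z_{t,l}\mid h_t]=\clip\ip{\alpha^l}{h_t},\qquad
  f_\theta(x)=\E\clip\ip\alpha{h_T}.
\end{equation}
Given the past, the $z_{t,l}\in\{\pm1\}$, $l\le m$, are drawn independently. The matrix
$Q\in\R^{N\times m}$ and the vectors $\alpha^l\in\R^N$ also have standard Gaussian priors. Unless we
name the sampled network, statements refer to \eqref{eq:rnn}.

\subsection{Learning target and Gibbs posterior}

For $y\colon[q]^T\to\{\pm1\}$ let $L(\theta)=\E_x(f_\theta(x)-y(x))^2$, and let $\widehat L_D$ be the
same average over a sample $D$ of $n\ge1$ independent inputs. The Gibbs posterior and its risk are
\[
  d\pi^D=Z_D^{-1}e^{-N\beta\widehat L_D}\,d\pi^0_N,\qquad
  \risk(N,n,\beta)=\E_D\E_{\pi^D}L .
\]
For $\beta=\infty$ we condition on $\widehat L_D=0$. The zero predictor has loss $1$. As in
\cite{vh}, the reduced entropy is $s_\infty(y,\eps)=\limsup_N-\frac1N\log\pi^0_N(L\le\eps)$. Directly
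from the definition, for every event $E$,
\begin{equation}\label{eq:transfer}
  \pi^D(E)\le\frac{\pi^0_N(E)}{Z_D},\qquad
  \KL(\pi^D\Vert\pi^0_N)\le-\log Z_D,\qquad
  Z_D\ge\max\big\{\pi^0_N(\widehat L_D=0),\,e^{-4N\beta}\big\}.
\end{equation}

A target is \emph{balanced} if $\E[y\mid x_1,\dots,x_{T-1}]=0$. For even $q$, examples are
$(-1)^{x_T}$ and $(-1)^{x_1+\dots+x_T}$. A \emph{query task} is a family of balanced targets of the
form $y_d(x_1,\dots,x_d,x_T)$, with alphabet size $q=d$ even; it makes sense for every $T>d$. Any
Boolean function of the first $d$ tokens gives a query task when multiplied by $(-1)^{x_T}$.

The task \emph{has small circuits} if, for each $\eps>0$, Boolean circuits of size polynomial in $d$
compute $y_d$ on all but an $\eps$ fraction of inputs. It is \emph{learned at polynomial width} if,
for each $\eps>0$, there are polynomially bounded $T,n,\beta,N$ with $\risk\le\eps$ for all large
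$d$. It is \emph{learned at infinite width} if this holds with $N\to\infty$ and
$\limsup_N\risk$ in place of $\risk$. For the sampled network, $m$ is also chosen polynomially
bounded.

\subsection{Threshold machines}\label{sec:machines}

A \emph{threshold machine} of size $m$ computes
\[
  z_0=0\in\R^m,\qquad z_t=\sgn(\mathsf Mz_{t-1}+\mathsf E_{x_t}),\qquad
  f_\star(x)=\sgn(\mathsf r\cdot z_T).
\]
All entries of $\mathsf M,\mathsf E_a,\mathsf r$ have absolute value at most $m$, and on every run
each argument of $\sgn$ has absolute value at least $1$.

We recall two classical simulations. Include a unit $o$ that equals $1$ from time $1$ on. Then
$(z_l+o)/2$ is a Boolean register initialized to $0$, and $1-o$ marks the first step. A unit can
compute, with a delay of one step, any AND or OR of registers, their negations, and tests $x_t=a$.

An automaton with $p$ states becomes a machine of size $O(pq)$, with one register for each pair
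(previous state, current token); the indicator of each state is a sum of these registers. A circuit
for $y_d(x_1,\dots,x_d,x_T)$ becomes a machine of polynomial size, correct once $T$ exceeds a
polynomial. A pulse moving along a chain latches the first $d$ tokens, and $q$ copies of the circuit
evaluate all possible queries. Then $q$ final registers compute ``$x_t=a$ and copy $a$ accepts'', and
the readout tests whether one of them is on.

\section{Main results}\label{sec:main}

We begin with the statement about learnability. The quantitative theorems behind it follow.

\begin{theorem}[Learnability under recurrence]\label{thm:headline}
For a query task $(y_d)$ the following are equivalent:
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item it has small circuits;
\item the recurrent network learns it at polynomial width;
\item the sampled network learns it at polynomial width;
\item the sampled network learns it at infinite width.
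\end{enumerate}
The recurrent network learns no query task at infinite width. For large $d$, every $T>d$ and every
$n\le2^d$,
\[
  \liminf_{N\to\infty}\ \inf_{\beta\in[0,\infty]}\risk(N,n,\beta)\ \ge\ 1-d^{-1/3}.
\]
The same lower bound on $\inf_\beta\risk$ holds at any width $N=d^{\omega(1)}$ when $T$ and $n$ are
polynomial.
\end{theorem}

\begin{theorem}[The price of width]\label{thm:price}
Let $y\colon[q]^T\to\{\pm1\}$.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item Let $0<\zeta\le\frac12$, $q\ge q_0(\zeta,g)$ and $\bar N=\min(N,q^{\zeta T/12})$. If $y$ is
  balanced and
  \[
    n\le\big(\bar N/(qT^3)\big)^{1-\zeta},
  \]
  then $\risk(N,n,\beta)\ge1-q^{-1/3}$ for every $\beta\in[0,\infty]$.
\item Let $0<\eps<1$. If $y$ is computed by a threshold machine of size $m$, $N\ge C(m+\log q)$, and
  \[
    n\ge C\eps^{-2}\min(qm^7N,\ q^T),
  \]
  then $\risk(N,n,\beta)\le\eps$ for some $\beta\le Cqm^7/\eps$.
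\end{enumerate}
\end{theorem}

In particular, fix one large even $q$ and take $y=(-1)^{x_T}$. Constant width and a constant number
of samples suffice for all $T$, whereas infinite width needs $q^{\Theta(T)}$ samples.

\paragraph{From the separation to an entropy bound.}
The lower bound comes from a fact that holds for every target and every alphabet.

\begin{theorem}[Entropy ceiling]\label{thm:ceiling}
There is a constant $S_*\ge1$, depending only on $g$, with the following properties.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item Let $0<p\le\frac12$, $T\ge C\log(n/p)$ and $N\ge(nTq/p)^C$. For every $y$, with probability at
  least $1-p$ over $D$,
  \[
    \pi^0_N(\widehat L_D=0)\ge e^{-NS_*},\qquad\text{so}\qquad
    \tfrac1N\KL(\pi^D\Vert\pi^0_N)\le S_*\ \text{ for every }\beta .
  \]
\item If $T\ge Ck\log q$, every function $y$ of the first $k$ tokens has $s_\infty(y,0)\le S_*$.
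\end{enumerate}
\end{theorem}

By \eqref{eq:transfer}, an event of prior mass $e^{-N(S_*+1)}$ remains exponentially unlikely in
the infinite-width posterior until the sample is exponentially large in $T$. Part (b) shows that the
compression theorem of \cite{vh} fails as well. Every Boolean function of $k$ bits has bounded
reduced entropy after $O(k)$ steps, although most of them need circuits of size $2^{\Omega(k)}$.

A large alphabet is not essential. For $q=2$ and $T\ge2^j+j$, the \emph{index function} $y_j$ reads
the last $j$ bits as an address and returns the addressed bit among the preceding $2^j$, as a sign.
For fixed $j$ it is a finite automaton, so constant width learns it from constantly many samples.

\begin{theorem}[Binary inputs]\label{thm:binary}
Let $g<1$, $q=2$ and $0<\eps<1$. There is $j=j(g,\eps)$ such that, for the target $y_j$, every
$T\ge2^j+j$ and every $n\le\frac\eps42^{cT}$, we have $\liminf_N\inf_\beta\risk(N,n,\beta)\ge1-\eps$.
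\end{theorem}

\section{Consequences of bounded entropy}\label{sec:bounded}

This section proves two limitations that hold outside a set of prior mass $e^{-NS}$, where $S\ge1$.
The Gaussian estimates used here and below are collected in Appendix~\ref{app:gauss}. By
concentration, outside a set of mass $\frac12e^{-NS}$,
\begin{equation}\label{eq:R}
  \norm\alpha\le R,\qquad g\norm G_\op\le R,\qquad\text{where }R=C\sqrt S\ge1 .
\end{equation}
Let $\Psi(h;u_1,\dots,u_j)$ be the output after $j$ steps from the state $h$, with embedding vectors
$u_1,\dots,u_j$. Under \eqref{eq:R},
\begin{equation}\label{eq:lip}
  |\Psi(h;u)-\Psi(h';u')|\le R^{j+1}\norm{h-h'}+R^j\sum_{i\le j}\norm{u_i-u_i'} .
\end{equation}

\subsection{Recent tokens are ignored}

\begin{lemma}[Blind spot]\label{lem:blind}
Let $1\le j\le T$. Outside a set of prior mass $e^{-NS}$, for every $x_1,\dots,x_{T-j}$,
\[
  \Var\big(f_\theta(x)\mid x_1,\dots,x_{T-j}\big)\le\frac{(CS)^{j+1}\log q}{\min(q,N)} .
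\]
\end{lemma}

\begin{proof}
Fix $W,b,\alpha$ satisfying \eqref{eq:R}; the embeddings $U$ are independent of them. For fixed $h$
let $\bar\Psi(h)$ be the mean of $\Psi(h;u)$ over independent standard Gaussian $u_1,\dots,u_j$. Put
\[
  Y_h(U)^2=q^{-j}\sum_{a_1,\dots,a_j\text{ distinct}}
  \big(\Psi(h;U_{a_1},\dots,U_{a_j})-\bar\Psi(h)\big)^2 .
\]
The Gaussian Poincar\'e inequality and \eqref{eq:lip} give $\E Y_h^2\le jR^{2j}/N$. Also
\[
  |Y_h(U)-Y_h(U')|^2\le q^{-j}\sum_{a\in[q]^j}jR^{2j}\sum_{i\le j}\norm{U_{a_i}-U'_{a_i}}^2
  =\frac{j^2R^{2j}}{Nq}\,|U-U'|^2 .
\]
Hence $Y_h\le jR^j(N^{-1/2}+tq^{-1/2})$, except with probability $e^{-Nt^2/2}$.

The unit ball of $\norm\cdot$ has a $1/(R\sqrt q)$-net of size $(3R\sqrt q)^N$, and $Y_h$ is
$2R^{j+1}$-Lipschitz in $h$. Take $t^2=CS\log q$ and a union bound over the net. Except with
probability $\frac12e^{-NS}$,
\[
  \sup_{\norm h\le1}Y_h^2\le Cj^2R^{2j}\big(N^{-1}+Sq^{-1}\log q\big).
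\]
The supremum covers $h=h_{T-j}(x)$, even though that state depends on $U$. Suffixes with a repeated
token have probability at most $j^2/(2q)$ and add at most $2j^2/q$ to the variance.
\end{proof}

Together with Theorem~\ref{thm:ceiling}, this says that for large $q$ the wide posterior essentially
ignores the last $c\log q$ tokens, whatever the labels are, unless $n$ is exponential in $T$.

\subsection{Memory is small}

When the prior dynamics contract, bounded entropy buys only boundedly many active directions. This
limits how much of the past can affect the next few steps.

\begin{lemma}[Memory bound]\label{lem:memory}
Let $g<1$ and $q=2$. Let $N$ be large enough in terms of $T$ and $g$. Outside a set of prior mass
$e^{-NS}$, the following holds for all $1\le j<T$ and $0<\eps<1$. There is a map $\Phi$ on
$[2]^{T-j}$, taking at most $\exp\big(C_S(j+\log\frac1\eps)^2\big)$ values, such that
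\[
  \Phi(v)=\Phi(v')\quad\Longrightarrow\quad
  |f_\theta(vw)-f_\theta(v'w)|\le\eps\ \text{ for all }w\in[2]^j .
\]
Here $C_S$ depends only on $S$ and $g$.
\end{lemma}

\begin{proof}
\emph{Active and lazy parts.} List all states $h_t(x)$, $t<T$, in order of increasing $t$. There are
$r<2^T$ of them. By Lemma~\ref{lem:queries}, on a subspace containing them all, $W$ acts in an
orthonormal basis as an $N\times r$ standard Gaussian matrix $\Gamma$.

Fix $g<\lambda'<\lambda<1$. For large $N$ the set $\{\Gamma':g\norm{\Gamma'}_\op\le\lambda'\sqrt N\}$
has probability at least $\frac12$. So, except with probability $e^{-N(S+1)}$, the matrix $\Gamma$
lies within Frobenius distance $\sqrt{2N(S+1)}$ of that set. On the subspace we then have
$gG=J_0+J_1$, with $\norm{J_0}_\op\le\lambda'$ and $|J_1|^2\le2(S+1)$. Move the singular components
of $J_1$ below $\lambda-\lambda'$ into $J_0$. This gives
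\[
  \norm{J_0}_\op\le\lambda,\qquad \operatorname{rank}J_1\le CS,\qquad \norm{J_1}_\op\le R .
\]

\emph{The summary.} Assume \eqref{eq:R} as well, and put $t=T-j$. Fix a $\delta$-net of the ball of
radius $R$ in the range of $J_1$. Let $\Phi(v)$ record the last $\ell$ tokens of $v$ and the nearest
net point to $J_1h_\tau$ for each $t-\ell\le\tau<t$. If $t\le\ell$, let it record all of $v$. It
takes at most $(2(3R/\delta)^{CS})^\ell$ values.

If $\Phi(v)=\Phi(v')$, then $\norm{h_{\tau+1}-h'_{\tau+1}}\le\lambda\norm{h_\tau-h'_\tau}+2\delta$
throughout the window. Therefore $\norm{h_t-h'_t}\le2\lambda^\ell+2\delta/(1-\lambda)$. This is at
most $\eps R^{-j-1}$ for suitable $\ell$ and $\log(1/\delta)$ bounded by $C_S(j+\log\frac1\eps)$. Now
apply \eqref{eq:lip}.
\end{proof}

\section{Memorization by amplification}\label{sec:amp}

Split the neurons into two halves $A$ and $B$. The half $A$ keeps its prior weights and supplies
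detectors. The half $B$ becomes the amplifier. Finite-width fluctuations have size
\begin{equation}\label{eq:eta}
  \eta=C_1\sqrt{T\log(qN)/N},
\end{equation}
where $C_1$ is the large constant of Lemma~\ref{lem:uniform}. We assume $\eta\le1$ throughout this
section. This forces $N$ to be large and at least $2T$.

\subsection{The lazy detectors}

Write $\odot$ for the coordinatewise product. For a letter $a$ and a nonempty word $w$ define
\[
  v_a=\one_A\odot\sgn(U_a),\qquad
  v_{wa}=-\tfrac1{3+3g}\,\one_A\odot\sgn(b)\odot\sgn(U_a)\odot Gv_w .
\]
These vectors depend only on $U$, $b$ and the rows of $W$ in $A$. If $\norm G_\op\le3$, then
$\norm{v_w}\le1$. For fixed $k$ let $x^{[t]}=x_{t-k+1}\cdots x_t$. Any term containing $x^{[t]}$ is
read as zero when $t<k$.

\begin{lemma}[Word detectors]\label{lem:detect}
Let $1\le k\le T$. There are amplitudes $\Lambda_t(x)>0$ for $t\ge k$, depending on the weights, with
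$\Lambda_k\ge c^k$ and $\Lambda_{t+1}\le C\Lambda_t$, for which the following holds. With prior
probability at least $0.9$, we have $\norm G_\op\le3$ and
\[
  \big|\ip{v_w}{h_t(x)}-\one[x^{[t]}=w]\,\Lambda_t(x)\big|\le2\eta
  \qquad\text{for all }w\in[q]^k,\ x\in[q]^T,\ t\le T .
\]
\end{lemma}

\begin{proof}
Let $X,X',X''$ be independent standard Gaussians. For $\sigma\in[0,1]$ put
\begin{align*}
  \lambda_0(\sigma)&=\E\big[\sgn(X')\tanh(g\sigma X+X'+X'')\big],\\
  \lambda_1(\sigma)&=-\E\big[\sgn(X'X'')\tanh'(g\sigma X+X'+X'')\big].
\end{align*}
The first is positive because $\tanh$ is strictly increasing. For the second, the function
$\chi(u)=\E\tanh'(g\sigma X+u)$ is even and strictly decreasing on $[0,\infty)$, since $\tanh'$ is.
Hence
\[
  \lambda_1(\sigma)=\tfrac12\E\big[\chi(|X'|-|X''|)-\chi(|X'|+|X''|)\big]>0 .
\]
By continuity both functions take values in $[c,1]$.

Fix $w$ and $x$. Apply Lemma~\ref{lem:queries}, conditionally on $U$ and $b$, to the vectors
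$h_0,\dots,h_{T-1}$ and $v_{w'}$, where $w'$ runs over the nonempty proper prefixes of $w$. We obtain
$Gh_{t-1}=\Gamma\xi$ and $Gv_{w'}=\Gamma\xi'$, with $|\xi|=\norm{h_{t-1}}$, $|\xi'|=\norm{v_{w'}}$ and
$\xi\cdot\xi'=\ip{v_{w'}}{h_{t-1}}$. Then $(6+6g)\ip{v_{w'a}}{h_t}$ is the average over $i\in A$ of
\[
  -\sgn(b_iU_{a,i})\,(\Gamma_i\cdot\xi')\,\tanh(g\Gamma_i\cdot\xi+U_{x_t,i}+b_i).
\]
For deterministic $\xi,\xi'$ this has mean zero if $a\ne x_t$. If $a=x_t$, Gaussian integration by
parts gives the mean $g\lambda_1(|\xi|)\,\xi\cdot\xi'$. Lemma~\ref{lem:uniform} is uniform in $\xi$
and $\xi'$, so it applies to their random values when $\norm G_\op\le3$. Treating $v_a$ in the same
way, we get
\begin{align*}
  \ip{v_a}{h_t}&=\one[a=x_t]\,\gamma_t'\pm\eta,
    &\gamma'_t&=\tfrac12\lambda_0(\norm{h_{t-1}}),\\
  \ip{v_{w'a}}{h_t}&=\one[a=x_t]\,\gamma_t\ip{v_{w'}}{h_{t-1}}\pm\eta,
    &\gamma_t&=\tfrac g{6+6g}\lambda_1(\norm{h_{t-1}}).
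\end{align*}
At most $2q^{2T+2}$ applications of Lemma~\ref{lem:uniform} cover all $w$ and $x$, and
$\Pp(\norm G_\op>3)\le e^{-N/2}$. The total failure probability is below $0.1$.

Both $\gamma_t$ and $\gamma'_t$ lie in $[c,\frac12]$. Iterating gives the claim with
$\Lambda_t=\gamma'_{t-k+1}\prod_{\tau=t-k+2}^t\gamma_\tau$, and the errors sum to at most $2\eta$.
When $t<k$ the iteration ends at $h_0=0$. Finally, all but at most four factors cancel in
$\Lambda_{t+1}/\Lambda_t$.
\end{proof}

A \emph{table} is a set $P\subseteq[q]^k$ with labels $y_w=\pm1$. Set $y_w=0$ outside $P$, and let
$V=\sum_wy_wv_w$. For $\rho\ge1$, call the table \emph{$\rho$-readable} if, with prior probability at
least $\frac34$,
\begin{equation}\label{eq:readable}
  \norm G_\op\le3,\qquad\norm V\le\rho,\qquad
  \big|\ip V{h_t(x)}-y_{x^{[t]}}\Lambda_t(x)\big|\le2\rho\eta\quad\text{for all }x,t .
\end{equation}

\begin{lemma}[Reading a table]\label{lem:table}
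Every table with at most $n$ entries is $n$-readable. If its labels are independent fair signs, it is
$C\sqrt{nT\log q}$-readable with probability at least $1-1/q$.
\end{lemma}

\begin{proof}
The first claim is Lemma~\ref{lem:detect} and the triangle inequality. For the second, fix weights in
the event of that lemma. By Hoeffding's inequality, in its Hilbert-space form for $\norm V$, each of
the $Tq^T+1$ conditions on $V$ in \eqref{eq:readable} fails with probability at most
$2e^{-\rho^2/(2n)}$ over the labels. For the stated $\rho$ the total is at most $1/(10q)$. By Fubini
and Markov, for all but a $1/q$ fraction of labelings, the weights in that event for which
\eqref{eq:readable} fails have prior mass at most $0.1$.
\end{proof}

\begin{remark}[The frozen network generalizes]\label{rem:frozen}
Suppose $y$ depends only on the last $k$ tokens, and take $P=[q]^k$. For large $N$,
Lemma~\ref{lem:detect} shows that $V/q^k$ separates the states $h_T(x)$ with margin $(c/q)^k$. A
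large-margin classifier on the untrained state therefore learns $y$ from a number of samples
independent of $N$ and $T$. This covers $(-1)^{x_T}$ and the index functions.
\end{remark}

\subsection{The active amplifier}

\begin{proposition}[Lookup at bounded cost]\label{prop:amp}
There is a constant $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, let a table on
$[q]^k$ be $\rho$-readable, and suppose that
\begin{equation}\label{eq:budget}
  \rho\,\kappa^{3k}\le\min\big(\kappa^{T/2},\,1/\eta\big).
\end{equation}
Then, with prior probability at least $e^{-C\kappa^2N}$, we have $f_\theta(x)=y_{x_1\cdots x_k}$ for
every $x$ whose first $k$ tokens form a word of $P$.
\end{proposition}

\begin{proof}
Note that \eqref{eq:budget} gives $6k\le T$, $\eta\le\frac18$ and $\kappa+1\le N$.

\emph{Step 0: the shift.} Draw $\theta$ from the prior and add
\[
  \Delta W=\frac1{g\sqrt N}\,\one_B\,(2\kappa\one_B+V/\rho)^{\top},\qquad \Delta\alpha=4\cdot\one_B,
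\]
replacing $V$ by $0$ if $\norm V>\rho$. The shift has squared norm at most $C\kappa^2N$. It moves
only $\alpha$ and the rows of $W$ in $B$, and it depends only on the other parameters. By
Lemma~\ref{lem:shift} it suffices to show that the shifted network computes the table with
probability at least $\frac12$.

Let $\tilde h_t$ be the shifted states and $\mu_t=2\ip{\one_B}{\tilde h_t}$ their mean over $B$. Then
\[
  \tilde h_t=\tanh(gG\tilde h_{t-1}+U_{x_t}+b+u_t\one_B),\qquad
  u_{t+1}=\kappa\mu_t+\ip V{\tilde h_t}/\rho,\qquad u_1=0 .
\]
In particular $|u_t|\le\kappa+1$. Condition on $U$, $b$ and the rows in $A$, and apply
Lemma~\ref{lem:queries} to the rows in $B$ and the vectors $\tilde h_0,\dots,\tilde h_{T-1}$.
Lemma~\ref{lem:uniform} gives
\begin{equation}\label{eq:scalar}
  |\mu_t-\psi_t(u_t)|\le\eta,\qquad
  \psi_t(u)=\E\tanh(\sigma_tX+u),\qquad \sigma_t^2=2+g^2\norm{\tilde h_{t-1}}^2,
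\end{equation}
where the expectation is over a standard Gaussian $X$ only. The unshifted $\alpha$ is independent of
$\tilde h_T$, so $|\ip\alpha{\tilde h_T}|\le\eta$ except with probability $2e^{-N\eta^2/2}$. With
probability at least $\frac12$, these estimates hold for all $x$ and $t$, together with
\eqref{eq:readable}. The rest of the proof is deterministic.

Each $\psi_t$ is odd, increasing and $1$-Lipschitz. Since $2\le\sigma_t^2\le2+g^2$, there are
constants $u_*,c_0>0$ with $\psi_t(u_*)\ge\frac78$ and $\psi_t(u)\ge c_0u$ on $[0,u_*]$. Choose a
constant $K\ge\max(1,3g)$ with $\Lambda_{t+1}\le K\Lambda_t$, and set
\[
  H_t=\sum_{\tau\le t}K^{t-\tau}|u_\tau| .
\]
Since $\norm{gG}_\op\le K$, induction gives $\norm{\tilde h_t-h_t}\le H_t$. By \eqref{eq:readable} and
\eqref{eq:scalar},
\begin{equation}\label{eq:drive}
  \big|u_{t+1}-\kappa\psi_t(u_t)-y_{x^{[t]}}\Lambda_t/\rho\big|\le H_t+(\kappa+2)\eta .
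\end{equation}
Fix $x$ with $x^{[k]}\in P$. We treat the label $+1$; the other case is symmetric. Put
$\delta=\Lambda_k/\rho$. For large $\kappa_0$ we have $\delta\ge\kappa^{-k}/\rho$, so
\eqref{eq:budget} gives $(3\kappa)^k\eta\le\delta/2$.

\emph{Step 1: the signal arrives before the noise has grown.} For $t<k$, \eqref{eq:drive} gives
$H_{t+1}\le2\kappa(H_t+\eta)$. Since $H_1=0$, it follows that $H_k+\eta\le(3\kappa)^{k-1}\eta$, and
so $3\kappa(H_k+\eta)\le\delta/2$. Now \eqref{eq:drive} at $t=k$ gives $|u_{k+1}-\delta|\le\delta/2$.
Also $KH_k\le\delta/2$. Therefore
\begin{equation}\label{eq:cone}
  u_t\ge\tfrac\delta2\,\kappa^{(t-k-1)/2}\qquad\text{and}\qquad H_t\le2u_t
\end{equation}
hold at $t=k+1$.

\emph{Step 2: the signal grows.} Suppose \eqref{eq:cone} holds at some $t<T$ and $u_t\le u_*$. A
later word of $P$ may occur in $x$, but its contribution is at most
$\Lambda_t/\rho\le K^{t-k}\delta\le2Ku_t$. Moreover $(\kappa+2)\eta\le\delta/2\le u_t$. Thus, for
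large $\kappa_0$,
\[
  u_{t+1}\ge(c_0\kappa-2K-3)u_t\ge\sqrt\kappa\,u_t,\qquad
  H_{t+1}\le2Ku_t+u_{t+1}\le2u_{t+1}.
\]
So \eqref{eq:cone} persists until $u_t$ exceeds $u_*$. If that has not happened before time $T$,
then \eqref{eq:cone} and \eqref{eq:budget} give $u_T\ge\frac12\kappa^{(3k-1)/2}\ge\kappa/2$.

\emph{Step 3: the answer is retained.} If $u_t\ge u_*$, then $\mu_t\ge\frac78-\eta\ge\frac34$, and
hence $u_{t+1}\ge\frac34\kappa-1\ge\kappa/2\ge u_*$. In all cases $u_T\ge\kappa/2$ and
$\mu_T\ge\frac34$. The readout before clipping is $2\mu_T+\ip\alpha{\tilde h_T}\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ceiling}]
Take $\kappa=\kappa_0$ and $S_*=C\kappa_0^2$.

For (a), put $k=\lceil\log_q(n^2/p)\rceil$. With probability at least $1-p$, the training inputs
have distinct prefixes of length $k$. These prefixes and their labels form an $n$-readable table.
Since $n\kappa_0^{3k}\le(n/p)^{C}$, the assumptions on $T$ and $N$ imply \eqref{eq:budget}. Apply
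Proposition~\ref{prop:amp} and \eqref{eq:transfer}.

For (b), use the full table, with $\rho=q^k$. Then $\rho\kappa_0^{3k}\le q^{Ck}\le\kappa_0^{T/2}$,
and $\eta\to0$ as $N\to\infty$.
\end{proof}

\section{Cloning and compression}\label{sec:clone}

Cloning a small teacher still works under recurrence, at a cost independent of $T$. In particular,
the automata on which the wide posterior fails do have polynomial reduced entropy.

\begin{lemma}[Cloning]\label{lem:clone}
Let $f_\star$ be computed by a threshold machine of size $m$, and let $N\ge C(m+\log q)$. For both
the recurrent network and the sampled network with $m$ bits,
\[
  \pi^0_N(f_\theta=f_\star)\ge e^{-Cqm^7N}.
\]
\end{lemma}

\begin{proof}
Partition the neurons into groups $I_1,\dots,I_m$ of size at least $N/(2m)$. Let $\bar z_t\in\R^m$ be
the vector of group means of the state, and put $\kappa=Cm^{3/2}$. For $i\in I_j$ and $i'\in I_l$,
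shift the parameters by
\[
  \Delta W_{ii'}=\frac{\kappa\,\mathsf M_{jl}\sqrt N}{g\,|I_l|},\qquad
  \Delta U_{a,i}=\kappa\,\mathsf E_{a,j},\qquad
  \Delta\alpha_{i'}=\frac{8\,\mathsf r_lN}{|I_l|}.
\]
The squared norm of the shift is at most $Cqm^7N$. With probability at least $\frac12$, the unshifted
weights satisfy $\norm G_\op\le3$ and $\norm{U_a},\norm b,\norm\alpha\le2$ for all $a$. A neuron
$i\in I_j$ then has preactivation $\kappa(\mathsf M\bar z_{t-1}+\mathsf E_{x_t})_j+\nu_i$, where the
contribution $\nu$ of the unshifted weights satisfies $\norm\nu\le3g+4$.

We claim that every coordinate of $\bar z_t-z_t$ is at most $1/(4m^2)$ in absolute value. This is
true at $t=0$. If it holds at $t-1$, the first term of the preactivation has the sign of $z_{t,j}$
and size at least $3\kappa/4$. By Chebyshev's inequality, $|\nu_i|>\kappa/4$ on at most a fraction
$Cm/\kappa^2$ of each group. The other neurons are within $2e^{-\kappa}$ of $z_{t,j}$. The choice of
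$\kappa$ completes the induction. The readout $8\,\mathsf r\cdot\bar z_T\pm2$ therefore has the right
sign and size at least $4$. Apply Lemma~\ref{lem:shift}.

For the sampled network, replace the shift of $W$ by $\Delta Q_{il}=\kappa\sqrt m\,\mathsf M_{jl}$,
and add $\Delta\alpha^l=(8N/|I_l|)\one_{I_l}$. Use the bounds $\norm Q_\op\le3\sqrt N$ and
$\norm{\alpha^l}\le2$. The same estimate makes every clipped mean equal to the corresponding bit of
the machine, so the sampling is deterministic.
\end{proof}

Compression fails for the recurrent network, by Theorem~\ref{thm:ceiling}(b). It holds for the
sampled network, where errors made at different steps add instead of multiplying.

\begin{lemma}[Compression of the sampled network]\label{lem:compress}
For $R\ge1$ and $0<\eps<1$ there is a finite set $\mathcal H$ of sampled networks, independent of
$N$, with two properties. The widths, the weights and $\log|\mathcal H|$ are at most
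$\mathrm{poly}(m,q,T,R,1/\eps)$. Every sampled network with $|\theta|^2\le NR^2$ is within $\eps$ of
some member of $\mathcal H$ at every input.
\end{lemma}

\begin{proof}
Let $\theta_i\in\R^{2m+q+2}$ collect the parameters of neuron $i$. The network function is determined
by the averages $\ip{\alpha^l}h$ and $\ip\alpha h$, evaluated at the $(2^m+1)q$ possible pairs
$(z_{t-1},x_t)$. Put $\delta=\eps/(3mT+3)$ and $\tau=R^2/\delta$. We make three changes, each moving
every such average by at most $\delta$.

First, set $\theta_i=0$ whenever $|\theta_i|>\tau$. The error is at most $R^2/\tau$. Second, keep
$N_0=C\tau^2(m+\log q)/\delta^2$ neurons drawn with replacement. By Hoeffding's inequality and a
union bound, some draw has error at most $\delta$. Third, round each $\theta_i$ to a
$(c\delta/\tau)$-net of the ball of radius $\tau$; a neuron's contribution is $C\tau$-Lipschitz on
that ball. At most $(C\tau^2/\delta)^{(2m+q+2)N_0}$ networks result.

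Couple the runs of the two networks. While they agree, each new bit differs with probability at most
$3\delta/2$. Their outputs therefore differ in mean by at most $3\delta mT+3\delta=\eps$.
\end{proof}

\section{Learnability}\label{sec:learn}

\subsection{Cheap memorization prevents learning}

\begin{proof}[Proof of Theorem~\ref{thm:price}(a)]
Set $\kappa=q^{\zeta/12}$ and $k=\lceil2\log_qn\rceil+1$. Then $\kappa\ge\kappa_0$ for large $q_0$,
and $\kappa^{6k}\le(qn)^\zeta$. The hypothesis and $n\ge1$ give $\bar N\ge qT^3$. In particular
$N\ge q$, $T\ge24$ and $k\le T/12+2<T$.

With probability at least $1-1/q$, the training inputs have distinct prefixes of length $k$. Given
these prefixes, the labels are independent fair signs, because $y$ is balanced. By
Lemma~\ref{lem:table}, except with a further probability $1/q$, the table is $\rho$-readable with
$\rho^2=CnT\log q$.

We check \eqref{eq:budget}. Since $N/\log(qN)$ is increasing and $\log(q\bar N)\le2T\log q$,
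\[
  \min(\kappa^T,\eta^{-2})\ge\frac{\bar N}{CT^2\log q}.
\]
Since $n^{1+\zeta}\le\bar N/(qT^3)$,
\[
  \rho^2\kappa^{6k}\le Cn^{1+\zeta}q^{\zeta}\,T\log q\le\frac{C\bar N\log q}{\sqrt q\,T^2}.
\]
The second quantity is the smaller one for large $q$. Proposition~\ref{prop:amp} gives
$Z_D\ge e^{-NS}$ for every $\beta$, where $S=C\kappa^2\le Cq^{1/12}$.

Apply Lemma~\ref{lem:blind} with $j=1$ and budget $S+1$. By \eqref{eq:transfer}, with posterior
probability at least $1-e^{-N}$, the conditional variance of $f_\theta$ is at most
$Cq^{-5/6}\log q$. Write $\bar f=\E[f_\theta\mid x_1,\dots,x_{T-1}]$. Balance gives
\[
  L(\theta)\ge1-2\,\E[f_\theta y]=1-2\,\E[(f_\theta-\bar f)y]\ge1-Cq^{-5/12}\sqrt{\log q}.
\]
The excluded events have total probability at most $3/q$, and $L\ge0$ on them. Hence
$\risk\ge1-q^{-1/3}$ for large $q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
Use Theorem~\ref{thm:ceiling}(a) with $p=\eps/4$, and Lemma~\ref{lem:memory} with budget $S_*+1$ and
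accuracy $\eps/8$. With probability at least $1-\eps/4-e^{-N}$, a posterior draw satisfies
$|f_\theta(vw)-F(\Phi(v),w)|\le\eps/8$ for some function $F$ with $|F|\le1$.

Fix such a draw. For uniform $v$, the $2^j$ addressable bits $y_j(vw)$ are independent fair signs.
Their mutual informations with $\Phi(v)$ therefore sum to at most the entropy of $\Phi(v)$. Pinsker's
inequality and Cauchy--Schwarz give
\[
  \E[f_\theta y_j]\le\frac\eps8+\Big(\frac{C(j+\log(8/\eps))^2}{2^j}\Big)^{1/2}.
\]
This is at most $\eps/4$ for a large constant $j$, so $L(\theta)\ge1-\eps/2$. Averaging proves the
claim.
\end{proof}

\begin{remark}[The role of clipping]
Clipping lets us treat all temperatures at once. Without it, take $\Delta\alpha=2\cdot\one_B$ in
Proposition~\ref{prop:amp}. Since $u_T\ge\kappa/2$, the output is within $Ce^{-\kappa}+2\eta$ of each
training label. Hence $Z_D\ge e^{-C\kappa^2N}$ whenever $\beta\le\min(e^{2\kappa},\eta^{-2})$. The
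proof of Lemma~\ref{lem:blind} for $j=1$ does not use clipping, so Theorem~\ref{thm:price}(a) holds
for these $\beta$. At infinite width this includes every $\beta$ polynomial in $q$, which is the
range allowed in \cite{vh}.
\end{remark}

\subsection{Small teachers are learned at small width}

\begin{lemma}[Generalization from prior mass]\label{lem:gen}
Suppose $\pi^0_N(f_\theta=f_\star)\ge e^{-NS}$ for a function $f_\star$ of loss at most $\eps$, and
let $\beta=S/\eps$. For either network,
\[
  \E_D\E_{\pi^D}\widehat L_D\le2\eps,\qquad
  \risk\le2\eps+\min\Big(4\sqrt{NS/n},\ 2\sqrt{q^T/n}\Big).
\]
\end{lemma}

\begin{proof}
We have
\[
  \KL(\pi^D\Vert\pi^0_N)+N\beta\,\E_{\pi^D}\widehat L_D=-\log Z_D\le NS+N\beta\widehat L_D(f_\star).
\]
The right side has mean at most $2NS$. This proves the first claim and gives $\E_D\KL\le2NS$.

Losses lie in $[0,4]$. The PAC-Bayes argument \cite{mcallester}, that is, the Donsker--Varadhan
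inequality with Hoeffding's lemma, gives $t\,\E[L-\widehat L_D]\le2NS+2t^2/n$ for every $t>0$.
Optimizing over $t$ gives the first term of the minimum. For the second, $L-\widehat L_D$ is at most
twice the $\ell^1$ distance between the empirical and uniform laws on $[q]^T$. That distance has mean
at most $\sqrt{q^T/n}$.
\end{proof}

Lemmas~\ref{lem:clone} and~\ref{lem:gen}, with $\eps/4$ in place of $\eps$, prove
Theorem~\ref{thm:price}(b).

\subsection{Assembly of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:headline}]
\emph{(i) implies (ii).} Take a polynomial-size circuit of loss at most $\eps$. By
\S\ref{sec:machines} it is computed by a threshold machine with $m$ and $T$ polynomial. Apply
Lemmas~\ref{lem:clone} and~\ref{lem:gen} at a width of order $m+\log q$.

\emph{(i) implies (iii) and (iv).} Use the same machine and the same $\beta$, at any width
$N\ge C(m+\log q)$. The expected training loss is at most $2\eps$. Put
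$R^2=C(m+q+\beta+\log\frac1\eps)$. Since $Z_D\ge e^{-4N\beta}$, concentration and
\eqref{eq:transfer} give
\begin{equation}\label{eq:norm}
  \pi^D(|\theta|^2>NR^2)\le\eps\qquad\text{for every }D .
\end{equation}
Let $\mathcal H$ be the set from Lemma~\ref{lem:compress}. The loss is $4$-Lipschitz in the output,
so
\[
  \risk\le2\eps+4\eps+8\eps+\E_D\max_{f\in\mathcal H}|L(f)-\widehat L_D(f)| .
\]
The last term is at most $\eps$ once $n\ge C\eps^{-2}\log(2|\mathcal H|)$. This sample size is
polynomial and does not depend on $N$.

\emph{(ii) implies (i).} Fix $D$ with $\E_{\pi^D}L\le\eps$. Since $Z_D\ge e^{-4N\beta}$, with $N$ and
$\beta$ polynomial, $|\theta|$ is polynomially bounded with posterior probability at least $\frac34$.
By Markov's inequality, some such $\theta$ has $L(\theta)\le2\eps$. Each step of \eqref{eq:rnn} has a
polynomial Lipschitz constant. So a polynomial-size circuit, working with polynomially many bits,
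computes $f_\theta$ to within $\frac12$. The sign of its output is wrong only where
$|f_\theta-y|\ge\frac12$, which has probability at most $8\eps$. Fix the irrelevant tokens at their
best values.

\emph{(iii) or (iv) implies (i).} Let $\eps\le\frac14$, and fix $N$ and $D$ with
$\E_{\pi^D}L\le2\eps$. By \eqref{eq:norm} and Markov's inequality, some $\theta$ has
$|\theta|^2\le NR^2$ and $L(\theta)\le4\eps$. Lemma~\ref{lem:compress} replaces it by a sampled
network $f$ of polynomial size and loss at most $8\eps$. A randomized circuit of polynomial size
simulates this network and outputs a sign whose mean is within $\eps$ of $f(x)$. Its error
probability is $O(\sqrt\eps)$. Fix its random bits and the irrelevant tokens.

\emph{Failure at large width.} Apply Theorem~\ref{thm:price}(a) with $q=d$ and $\zeta=\frac12$. The
risk is at least $1-d^{-1/3}$ whenever $n^2\le\min(N,d^{T/24})/(dT^3)$. For $T>d$ and large $d$, this
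covers every $n\le2^d$ as $N\to\infty$. It also covers polynomial $n$ and $T$ when
$N=d^{\omega(1)}$.
\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{What the reduced entropy measures.}
At fixed depth, a rule of polynomial cost eventually beats memorization, because the cost of
memorization grows as a power of the sample size. Under recurrence that cost stays bounded for
exponentially many samples. Polynomial reduced entropy then no longer implies learnability, and
bounded reduced entropy no longer implies a small circuit. A finite network escapes because it
cannot memorize more than $O(N)$ random labels for $O(N)$ nats. Sending $N\to\infty$ first removes
the very constraint that makes it generalize.

\paragraph{Using the mean-field equations.}
Nothing here contradicts the accuracy of recurrent mean-field equations for a fixed dataset at large
width. The results show that these equations can be exponentially wrong about how much data a finite
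network needs. They also show that more width can harm generalization in the feature-learning
regime, even when the temperature is tuned optimally.

\paragraph{Relation to circuit complexity.}
On query tasks, the sampled network realizes the $\mathsf P/\mathrm{poly}$ reading proposed in
\cite{vh}, in its average-case form. It has one hidden layer, and the polynomial exponents do not
depend on the depth of the circuit. So long computations are compatible with a faithful
infinite-width limit. The obstruction we found is a state that can carry an arbitrarily weak signal
from one step to the next.

\paragraph{Open questions.}
Our lower bounds use the amplifier only to bound the evidence $Z_D$, and they do not identify the
posterior itself. We have not characterized the targets that the infinite-width recurrent network
does learn, and Theorem~\ref{thm:binary} is proved only for $g<1$. Supervision at every step is also
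open, since the earliest labels arrive before any amplification can take place.

\appendix

\section{Gaussian estimates}\label{app:gauss}

We use the following standard facts \cite{ledoux,vershynin}. If $F$ is a $1$-Lipschitz function of a
standard Gaussian vector, then $\Var F\le1$ and $\Pp(F>M+t)\le e^{-t^2/2}$, where $M$ is its mean or
a median. An $N\times r$ standard Gaussian matrix has expected operator norm at most
$\sqrt N+\sqrt r$. For $\delta\le R$, a ball of radius $R$ in dimension $r$ has a $\delta$-net of
size at most $(3R/\delta)^r$. Finally, for $n$ vectors of norm at most $1$ in a Hilbert space and
independent fair signs, $\Pp(\norm{\sum_i\pm v_i}>\rho)\le2e^{-\rho^2/(2n)}$ \cite{pinelis}.

\begin{lemma}[Cost of a shift]\label{lem:shift}
Let $(\theta',\theta'')$ be a standard Gaussian vector, and let $\Delta=\Delta(\theta')$ satisfy
$|\Delta|^2\le s$. If $\Pp((\theta',\theta''+\Delta)\in E)\ge\frac12$, then
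$\Pp((\theta',\theta'')\in E)\ge\frac14e^{-s}$.
\end{lemma}

\begin{proof}
The shifted law has density $\exp(\Delta\cdot\theta''-|\Delta|^2/2)$ with respect to the original
one. Its second moment is $\E e^{|\Delta|^2}\le e^s$. Apply Cauchy--Schwarz.
\end{proof}

The next lemma is the Gaussian conditioning method of \cite{bolthausen}, used for recurrent networks
in \cite{yang}. It accounts for the reuse of the same matrix at every step.

\begin{lemma}[Adaptive products]\label{lem:queries}
Let $W$ be an $M\times N$ standard Gaussian matrix independent of a $\sigma$-field $\mathcal G$. Let
$p_1,\dots,p_r\in\R^N$, with $r\le N$, where $p_j$ is determined by $\mathcal G$ and
$Wp_1,\dots,Wp_{j-1}$. There are Euclidean orthonormal vectors $e_1,\dots,e_r$, whose span contains
every $p_j$, such that $\Gamma=(We_1,\dots,We_r)$ is a standard Gaussian matrix independent of
$\mathcal G$. In particular $Wp_j/\sqrt N=\Gamma\xi_j$ for random $\xi_j\in\R^r$ with
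$\xi_i\cdot\xi_j=\ip{p_i}{p_j}$.
\end{lemma}

\begin{proof}
Run Gram--Schmidt. Whenever $p_j$ lies in the previous span, choose a new orthogonal unit vector by
a fixed rule. Then $e_j$ is determined by $\mathcal G$ and $We_1,\dots,We_{j-1}$. By induction and
rotation invariance, given this information, $W$ is still standard Gaussian on the orthogonal
complement of $e_1,\dots,e_{j-1}$. So $We_j$ is a fresh standard Gaussian vector. Take
$\xi_j=(e_l\cdot p_j/\sqrt N)_{l\le r}$.
\end{proof}

The coefficients $\xi_j$ depend on $\Gamma$, so we need a law of large numbers that is uniform in
them.

\begin{lemma}[Uniform averages]\label{lem:uniform}
There is a constant $C_1$ such that the following holds when $\eta$, defined by \eqref{eq:eta}, is at
most $1$. Let $(\Gamma_i,s_i,\omega_i)$, $i\le N/2$, be i.i.d., with $\Gamma_i$ standard Gaussian in
$\R^r$, $r\le2T$, $|s_i|\le1$ and $\omega_i\in\R$. With probability at least $1-(qN)^{-10T}$, the
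averages over $i$ of
\[
  s_i\tanh(g\Gamma_i\cdot\xi+\omega_i+u)\qquad\text{and}\qquad
  s_i(\Gamma_i\cdot\xi')\tanh(g\Gamma_i\cdot\xi+\omega_i+u)
\]
are within $\eta$ of their means, simultaneously for all $|\xi|,|\xi'|\le1$ and $|u|\le N$.
\end{lemma}

\begin{proof}
For fixed $(\xi,\xi',u)$ the summands are bounded by $1$ or by $|\Gamma_i\cdot\xi'|$, so they are
uniformly sub-Gaussian. A deviation of $\eta/2$ therefore has probability at most $2e^{-cN\eta^2}$.

Except with probability $2N^2e^{-N^2/2}$, every entry of every $\Gamma_i$ is at most $N$ in absolute
value. The averages and their means are then $CN^3$-Lipschitz in $(\xi,\xi',u)$. The parameter set
has an $N^{-4}$-net of size $N^{CT}$. Since $N\eta^2=C_1^2T\log(qN)$, a union bound over the net
proves the claim for large $C_1$.
\end{proof}

\end{document}
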